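# The Price of a Relative Stopping Criterion for Generic Acceleration with Predetermined Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

QuickeNing and Catalyst minimize a $\mu$-strongly convex function by solving proximal sub-problems with parameter $\kappa$ to a relative accuracy $\delta$. With $Q=\kappa/\mu$, QuickeNing uses $\delta=1/18$ and guarantees $O(Q)$ sub-problems per digit, whereas Catalyst uses $\delta\asymp Q^{-1/2}$ and guarantees $O(\sqrt Q)$. We study this trade-off for all outer loops with predetermined extrapolation coefficients, allowing arbitrary time dependence and memory. In the worst case over objectives, dimensions and inexact answers, the best such loop needs
$$2^{(1+o(1))\mathcal L}\sqrt Q,\qquad \mathcal L=\frac{\log\sqrt Q}{\log(1/\delta)},$$
sub-problems per digit as $\delta\to0$ and $\mathcal L\to\infty$. Within this class, the cost $O(\sqrt Q)$ is attainable if and only if $\delta$ is polynomially small in $Q$, and QuickeNing's stopping rule forces $\Omega(Q^{0.544})$. The lower bound also holds for fixed-step gradient methods with relative gradient errors. It does not cover data-dependent coefficients, such as those of L-BFGS.

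## 1 Introduction

Many estimation problems take the form
$$\min_{x\in\mathbb R^d}\ \{f(x)\triangleq f_0(x)+\psi(x)\},$$
with a smooth convex loss $f_0$ and a convex penalty $\psi$ that may be nonsmooth. We assume throughout that $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$.

Generic acceleration uses two loops. The outer loop chooses a point $x$. An inner method $\mathcal M$ then approximately minimizes $h_x(w)\triangleq f(w)+\frac\kappa2\|w-x\|^2$, stopping at a point $z$ such that
$$h_x(z)-\min h_x\le\frac{\delta\kappa}{2}\|z-x\|^2. \tag{1}$$

The QuickeNing algorithm of Lin, Mairal and Harchaoui [1] uses (1) with $\delta=1/18$. It is guaranteed to converge in $O(Q\log(1/\varepsilon))$ outer iterations, where $Q=\kappa/\mu\ge1$. Its parameter $\kappa$, however, is tuned as if it needed only $O(\sqrt Q\log(1/\varepsilon))$. Catalyst [2] does achieve the latter bound, but with $\delta$ of order $Q^{-1/2}$. Could a better extrapolation rule combine the tolerance of QuickeNing with the rate of Catalyst?

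We answer this question for outer loops whose coefficients are fixed before the run. The coefficients may depend on $Q$, on $\delta$ and on the iteration number, and may involve all past iterates. For this class we prove three statements.

- With $\delta=1/18$, every outer loop needs $\Omega(Q^{0.544}\log(1/\varepsilon))$ iterations.
- As $\delta\to0$, the optimal exponent of $Q$ is $\frac12+\frac{1+o(1)}{2\log_2(1/\delta)}$.
- The accelerated rate is attainable if and only if $\delta\le Q^{-\Omega(1)}$.

Informally, each factor $1/\delta$ in $\sqrt Q$ costs an extra factor of two.

These results treat $\mathcal M$ as a black box that may return any point satisfying (1). QuickeNing computes its coefficients from the data, so it lies outside the class. Our lower bound shows that its stopping rule cannot be accelerated by any prescribed sequence of extrapolation steps, however elaborate.

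Section 2 reviews related work, and Section 3 states the results. Section 4 proves the lower bound, Section 5 constructs a matching scheme, and Section 6 concludes.

## 2 Related work and preliminaries

### 2.1 The approximate Moreau envelope

The Moreau envelope $F(x)\triangleq\min h_x$ is $\kappa$-smooth and $\frac{\mu\kappa}{\mu+\kappa}$-strongly convex. It has the same minimizer and minimum as $f$. We call $z$ an *admissible answer* at $x$ if it satisfies (1). For $\delta<1$, such an answer and the gradient estimate $g=\kappa(x-z)$ satisfy
$$f(z)\le F(x),\qquad \|g-\nabla F(x)\|\le\frac{\sqrt\delta}{1-\sqrt\delta}\,\|\nabla F(x)\|. \tag{2}$$
The first inequality is immediate from (1), and the second is in [2, Section 2.3].

### 2.2 Acceleration with relative errors

**Proximal methods.** Catalyst builds on Güler's accelerated proximal point algorithm [3]. Some variants tolerate a constant relative error because they receive more information than (1) provides. Monteiro and Svaiter [4] use a subgradient certificate in addition to $z$; see also [5]. RECAPP [6] uses an unbiased estimate of the proximal point.

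**Gradient methods.** Consider gradients with relative error $\alpha$ and a condition number of order $Q$. By (2), $\alpha$ corresponds to about $\sqrt\delta$. Gannot [7] analyzes momentum methods in this model, and Vasin et al. [8] obtain the accelerated rate for $\alpha\lesssim Q^{-1/2}$.

The closest lower bound we know is due to Vasin and Gasnikov [9]. Using quadratic objectives, they rule out the accelerated rate when $\alpha\log Q\to\infty$. Our bound uses non-quadratic objectives and is restricted to predetermined coefficients. For these methods it rules out the accelerated rate whenever $\alpha=Q^{-o(1)}$, for instance when $\alpha=\exp(-\sqrt{\log Q})$.

**Tools.** Our first step is the duality argument of performance estimation [10, 11], which was applied to inexact proximal steps in [5]. The resulting matrices are time-varying analogues of the Zames–Falb multipliers used in [7, 12]. The upper bound relies on the completion theorem of Arveson and Parrott [13, 14]. At each scale, its weights resemble the multipliers of Kim and Fessler's OGM-G [15].

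## 3 Extrapolation schemes and main results

**Definition (Extrapolation scheme).** A scheme with $N$ calls is an array of real numbers $(\beta_{kj})_{1\le j<k\le N}$. Given $x_0$, it computes for $k=1,\dots,N$
$$x_k=x_0+\sum_{j<k}\beta_{kj}(z_j-x_0),$$
and receives an admissible answer $z_k$ at $x_k$. It *reaches accuracy* $\varepsilon$ if
$$\min_k f(z_k)-f^*\le\varepsilon\mu\|x_0-x^*\|^2$$
for every dimension, every $\mu$-strongly convex $f$, every $x_0$ and all admissible answers.

The class contains the proximal point algorithm, Catalyst's outer loop, and all their variants with scheduled restarts, averaging or long steps. Let $N^*(Q,\delta,\varepsilon)$ be the least number of calls of a scheme that reaches accuracy $\varepsilon$. The cost per digit is
$$\bar N(Q,\delta)\triangleq\limsup_{\varepsilon\to0}\frac{N^*(Q,\delta,\varepsilon)}{\log(1/\varepsilon)}.$$
Logarithms are natural unless a base is shown.

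**Theorem 1 (Lower bound).** *Let $0<\delta\le1/18$, $Q\ge7200$ and $0<\varepsilon<1$. For any integer $B\ge\frac{10}{9\delta}$, set*
$$D=\frac12\Big(B+\sqrt{\frac{10B}{9\delta}}\Big),\qquad \nu=\frac{\log D}{\log B}.$$
*Then $N^*(Q,\delta,\varepsilon)\ge(Q/7200)^{1/(2\nu)}\log(1/\varepsilon)$.*

**Theorem 2 (Upper bound).** *Let $0<\eta\le1/3$, and let $B\ge20$ and $L\ge1$ be integers such that*
$$0<\delta\le\frac{\eta^3}{26B},\qquad\Big(\frac{(1-\eta)B}{2}\Big)^{2L}\ge\frac{4Q}{\eta}.$$
*Then some scheme with $N=B^L$ calls guarantees $f(z_N)-f^*\le\frac23(f(x_0)-f^*)$. Consequently, $\bar N(Q,\delta)\le\frac52B^L$.*

**Corollary 3 (Price of the stopping criterion).** *The following hold for extrapolation schemes with $0<\delta\le1/18$.*

*(a) For $Q\ge7200$, we have $\bar N(Q,1/18)\ge(Q/7200)^{0.544}$.*

*(b) If $\delta\to0$ and $\mathcal L\triangleq\log\sqrt Q/\log(1/\delta)\to\infty$, then $\bar N(Q,\delta)=2^{(1+o(1))\mathcal L}\sqrt Q$.*

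*(c) If $\delta$ depends on $Q$, then $\bar N(Q,\delta)=O(\sqrt Q)$ if and only if $\delta\le Q^{-c}$ for some $c>0$ and all large $Q$.*

**Corollary 4 (Inexact gradient methods).** *Keep the assumptions of Theorem 1 and let $\alpha=\sqrt\delta/(1-\sqrt\delta)$. Consider a method $x_k=x_0-\sum_{1\le j<k}\gamma_{kj}g_j$ with predetermined coefficients, where $\|g_j-\nabla F(x_j)\|\le\alpha\|\nabla F(x_j)\|$. Suppose it guarantees $\min_{k\le N}F(x_k)-F^*\le\varepsilon\mu\|x_0-x^*\|^2$ for all $\kappa$-smooth, $\frac{\kappa}{Q+1}$-strongly convex functions $F$. Then $N$ obeys the bound of Theorem 1.*

By rescaling $f$, we take $\kappa=1$ in the proofs. Thus $\mu=1/Q$ and $g_k=x_k-z_k$.

## 4 Complexity analysis: the lower bound

We first show that any guarantee is certified by a flow between the iterations. We then attach a quantity to each window of iterations. Convexity makes this quantity at most *half* the sum over its sub-windows, plus a remainder, and inexactness keeps the remainder small.

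### 4.1 From a guarantee to a flow

**Lemma 5 (Certificate).** *Suppose a scheme with $N$ calls reaches accuracy $\varepsilon$. Then there exist, in some size at most $N$:*

- *an invertible matrix $M$ with nonpositive off-diagonal entries, such that $a\triangleq M\mathbf 1\ge0$, $b\triangleq M^\top\mathbf 1\ge0$ and $\mathbf 1^\top b=1$;*
- *weights $\pi_k>0$;*
- *a lower triangular matrix $G$ with unit diagonal.*

*For every real vector $z$ and scalar $\xi$, the vectors $y=Mz$ and $g=G(\xi\mathbf 1-z)$ satisfy*
$$\sum_k\Big(\frac{y_k^2}{\pi_k}+2y_kg_k+\delta\pi_kg_k^2\Big)\le2\varepsilon\mu\xi^2+2\mu\,z^\top Mz. \tag{3}$$

*Proof.* Consider vectors $x_0,z_k,u_k$ in any dimension and real numbers $\phi_k$. Let $g_k=x_k-z_k$, with $x_k$ given by the scheme. Add an index $*$ with $z_*=0$ and $\phi_*=0$. For $k\le N$ and $j\in\{1,\dots,N,*\}\setminus\{k\}$, define
$$E^1_{kj}=\phi_j-\phi_k-\langle u_k,z_j-z_k\rangle,$$
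$$E^2_k=\tfrac12\big(\delta\|g_k\|^2-\|u_k+\mu z_k-g_k\|^2\big),\qquad E^3_k=\phi_k-\varepsilon\mu\|x_0\|^2.$$

These quantities cannot all be positive. If they were, the function
$$f(w)=\frac\mu2\|w\|^2+\max\Big\{0,\ \max_k\big(\phi_k+\langle u_k,w-z_k\rangle\big)\Big\}$$
would satisfy $x^*=0$, $f^*=0$, $f(z_k)\ge\phi_k$ and $u_k+\mu z_k\in\partial f(z_k)$. Strong convexity of $h_{x_k}$ would give
$$h_{x_k}(z_k)-\min h_{x_k}\le\tfrac12\|u_k+\mu z_k-g_k\|^2\le\tfrac\delta2\|g_k\|^2.$$
The answers would thus be admissible, and $E^3>0$ would contradict the guarantee.

The attainable vectors $(E^1,E^2,E^3)$ form a convex cone, by scaling and orthogonal direct sums. Separating this cone from the open positive orthant gives nonnegative multipliers, not all zero, such that for all data
$$\sum_{k,j}\Lambda_{kj}E^1_{kj}+\sum_k\pi_kE^2_k+\sum_kb_kE^3_k\le0. \tag{4}$$

We claim that $b\ne0$. It suffices to find data with $E^1>0$ and $E^2>0$. Run the scheme from $x_0=1$ on $\frac{\lambda+\mu}{2}w^2$ with exact answers. Each $z_k$ is a polynomial in $1/(1+\lambda+\mu)$ that takes the value $1$ at $1$. Hence all $z_k$ and $g_k$ are nonzero for some $\lambda>0$. Perturb the $z_k$ slightly to make them distinct, and take $u_k=\lambda z_k$ and $\phi_k=\lambda z_k^2/2$. This proves the claim, and we normalize $\sum_kb_k=1$.

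View $\Lambda_{kj}$ as a flow from $k$ to $j$. The coefficient of $\phi_k$ in (4) must vanish, so outflow minus inflow at $k$ equals $b_k$. Let $\mathcal A$ be the set of indices from which $*$ can be reached along edges of positive flow. Its complement has no outflow. By conservation, the complement also has no inflow, and $b$ vanishes on it.

Now take one-dimensional data with $x_0=\xi$, and with $z_k=\xi$ for $k\notin\mathcal A$. Put $y_k=\sum_j\Lambda_{kj}(z_k-z_j)$. Then (4) reads
$$\sum_k\big(u_ky_k+\pi_kE_k^2\big)\le\varepsilon\mu\xi^2.$$
For $k\notin\mathcal A$ we have $y_k=0$, and the choice $u_k=g_k-\mu z_k$ makes the $k$-th term nonnegative, so we drop it. For $k\in\mathcal A$ the linear form $y_k$ is nonzero. This forces $\pi_k>0$, since the left side would otherwise be unbounded in $u_k$. Choosing $u_k=g_k-\mu z_k+y_k/\pi_k$ gives (3) on $\mathcal A$.

The matrix $M$ of the map $z\mapsto y$ has row sums $\Lambda_{k*}$ and column sums $b_k$. It is invertible because $*$ is reachable from every index of $\mathcal A$. ∎

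Since we seek a lower bound on $N$, we may assume that $M$ has size exactly $N$.

### 4.2 Green matrices and the factor one half

For $1\le s\le N+1$, let $\Gamma_s$ be the inverse of the principal submatrix of $M$ on $\{s,\dots,N\}$, padded with zeros. In particular, $\Gamma_{N+1}=0$. Set $\rho_s(i)=\sqrt{\Gamma_s(i,i)}$.

Consider the transient Markov chain that moves from $i$ to $j\neq i$ with probability $-M_{ij}/M_{ii}$. Then $M_{jj}\Gamma_s(i,j)$ is the expected number of visits to $j$, starting from $i$, before leaving $\{s,\dots,N\}$. The same description applies to $M^\top$. Hence $\Gamma_s\ge\Gamma_t\ge0$ entrywise for $s\le t$, and
$$\Gamma_s(i,j)\le\min\{\Gamma_s(i,i),\Gamma_s(j,j)\}\le\rho_s(i)\rho_s(j). \tag{5}$$

Define $P_t=I-\Gamma_t^\top M^\top$. The vector $P_tu$ agrees with $u$ on the indices below $t$ and depends only on those entries. The matrix $P_t$ is nonnegative, by the signs of $M$ and $\Gamma_t$. For $s\le t$, the identity $\Gamma_sM\Gamma_t=\Gamma_t$ gives
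$$P_tP_s=P_s,\qquad P_t\Gamma_s^\top=\Gamma_s^\top-\Gamma_t^\top. \tag{6}$$
To the window of iterations $[s,t)$ we attach the nonnegative vector
$$w_{s,t}\triangleq P_t\rho_s.$$

**Lemma 6 (Halving).** *Partition $[s,t)$ into consecutive windows with vectors $w_1,\dots,w_m$. Then, with squares and roots taken entrywise,*
$$w_{s,t}\le\sum_jw_j\qquad\text{and}\qquad w_{s,t}\le\frac12\sum_jw_j+\frac12P_t\Big[\Big(\sum_jw_j^2\Big)^{1/2}\Big].$$

*Proof.* Let $t=s_0>\dots>s_m=s$ be the endpoints, so that $w_j=w_{s_j,s_{j-1}}$. Fix $i<t$, and write $r_j=\rho_{s_j}(i)$ and $v_j=w_j(i)$. Then $r_0=0$. By (6) and (5),
$$r_j^2-r_{j-1}^2=\big(P_{s_{j-1}}\Gamma_{s_j}^\top e_i\big)(i)\le r_jv_j.$$
This is the recursion familiar from Nesterov's and Güler's methods, and it gives $r_j\le v_j/2+(r_{j-1}^2+v_j^2/4)^{1/2}$. By induction and the triangle inequality in the plane,
$$r_m\le\frac12\sum_jv_j+\frac12\Big(\sum_jv_j^2\Big)^{1/2}\le\sum_jv_j.$$
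This holds for all $i<t$. We apply $P_t$, which fixes each $w_j$ by (6). ∎

### 4.3 The effect of inexactness

Set $q_t=1-b^\top\Gamma_ta$. This sequence is nondecreasing, with $q_1=0$ and $q_{N+1}=1$. Fix $T\le N+1$, let $A=4\mu(q_T+\varepsilon/2)$, and define the seminorm
$$\|u\|_T^2=\delta\sum_{i<T}\pi_iu_i^2+\frac{(a^\top u)^2}{A}.$$
It is monotone on nonnegative vectors.

**Lemma 7 (Cuts and single steps).** *Assume $\delta\le1/18$ and $\mu\le1/4$. Let $2\le t\le T$ satisfy $4\mu\|w_{t,T}\|_T^2\le1/18$. Then*
$$\|P_tu\|_T^2\le\frac{10}{9}\sum_{i<t}\pi_iu_i^2\quad\text{for all }u,\qquad\text{and}\qquad\|w_{t-1,t}\|_T\le\frac52.$$

*Proof.* Take $\xi\in\mathbb R$ and a vector $\zeta$ supported on $[t,T)$. Put
$$Z=\sum_i\frac{\zeta_i^2}{\delta\pi_i},\qquad X^2=Z+A\xi^2.$$
By the Cauchy–Schwarz inequality, every vector $v$ satisfies
$$\|v\|_T^2=\delta\sum_{i<t}\pi_iv_i^2+\sup_{(\xi,\zeta)\ne0}\frac{\big(v^\top(\xi a+\zeta)\big)^2}{X^2}. \tag{7}$$

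We test (3) with $z^0=\xi(\mathbf 1-\Gamma_ta)-\Gamma_t\zeta$. Below $t$, we have $z^0_i=\xi$, hence $g_i=0$, and $y$ coincides with $P_t^\top(\xi a+\zeta)$. From $t$ on, $y_i=-\zeta_i$. Whatever the values of $g_i$, the terms of (3) with $i\ge t$ therefore sum to at least $-Z$.

The form $\mathcal E(z)=z^\top Mz$ is positive semidefinite, because $M+M^\top$ is diagonally dominant with positive diagonal. We have $\mathcal E(\mathbf 1-\Gamma_ta)=\mathbf 1^\top P_t^\top a=q_t$. By (5),
$$\mathcal E(\Gamma_t\zeta)=\zeta^\top\Gamma_t\zeta\le\Big(\sum_i|\zeta_i|\rho_t(i)\Big)^2\le Z\|w_{t,T}\|_T^2.$$
It follows that
$$2\mu\,\mathcal E(z^0)\le4\mu q_T\xi^2+Z/18. \tag{8}$$
Inequality (3) now yields $\sum_{i<t}y_i^2/\pi_i\le\frac{19}{18}X^2$. Since $(P_tu)^\top(\xi a+\zeta)=\sum_{i<t}u_iy_i$, identity (7) gives the first claim, with constant $\delta+\frac{19}{18}\le\frac{10}9$.

For the second claim, put $k=t-1$ and $R=\Gamma_k(k,k)$. We test (3) with $z=z^0-(\gamma/R)\Gamma_ke_k$, where $\gamma\in\mathbb R$. Then $g_i=0$ for $i<k$, and $y_i=-\zeta_i$ for $i>k$. Moreover,
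$$g_k=\gamma,\qquad y_k=\chi-\gamma/R,\qquad\text{where }\chi=(P_te_k)^\top(\xi a+\zeta).$$
We also have $\mathcal E(z)\le2\mathcal E(z^0)+2\gamma^2/R$. After dropping nonnegative terms, (3) and (8) give
$$2\gamma\chi-\Big(\frac3R-\delta\pi_k\Big)\gamma^2\le2X^2\qquad\text{for all }\gamma.$$
Hence $\chi^2\le2(3/R-\delta\pi_k)X^2$, and (7) gives $\|P_te_k\|_T^2\le6/R$. Finally, $w_{k,t}=\sqrt R\,P_te_k$ and $\sqrt6<5/2$. ∎

### 4.4 Global complexity

*Proof of Theorem 1.* We have $B/2\le D\le B$ and $B\ge20$, so $1/2\le\nu\le1$. Let
$$n=\big\lfloor(Q/7200)^{1/(2\nu)}\big\rfloor\ge1,\qquad\text{so that}\qquad4\mu(10n^\nu)^2\le\frac1{18}.$$

*Step 1: a bound on each window.* We claim that, for every $T$,
$$\|w_{s,T}\|_T\le10(T-s)^\nu\qquad\text{whenever }\max(1,T-n)\le s\le T. \tag{9}$$
We use downward induction on $s$, starting from $w_{T,T}=0$. By the induction hypothesis, Lemma 7 applies at every $t\in(s,T]$.

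Suppose a window inside $[s,T)$ is split into at most $B$ windows, each of seminorm at most $W$. Lemmas 6 and 7 bound its seminorm by
$$\frac12BW+\frac12\Big(\frac{10}{9}\cdot\frac{BW^2}{\delta}\Big)^{1/2}=DW.$$
Windows of length at most $B^\ell$ inside $[s,T)$ therefore have seminorm at most $\frac52D^\ell$.

Let $m=T-s$, and choose $\ell$ with $B^\ell\le m<B^{\ell+1}$. Split $[s,T)$ into at most $2m/B^\ell$ windows of length at most $B^\ell$. The first inequality of Lemma 6 gives
$$\|w_{s,T}\|_T\le5m(D/B)^\ell\le10m(D/B)^{\ell+1}\le10m^\nu.$$
This proves (9).

*Step 2: the sequence $q_t$ grows slowly.* Let $s$ be as in (9), and let $j<T$. The vector
$$v=\rho_s(j)^2(\mathbf 1-\Gamma_Ta)-\Gamma_se_j$$
is nonnegative below $T$ by (5), and $Mv$ vanishes from $T$ on. Hence $v=(I-\Gamma_TM)v$. Like $P_T$, the matrix $I-\Gamma_TM$ is nonnegative and reads only the entries below $T$, so $v\ge0$.

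Multiplying by $b^\top$ gives $(\Gamma_s^\top b)_j\le q_T\rho_s(j)^2$. We also have $\Gamma_s^\top b\le\Gamma_1^\top b=\mathbf 1$. Together these bounds give $(\Gamma_s^\top b)_j\le\sqrt{q_T}\,\rho_s(j)$ for $j<T$. By (6) and (9),
$$q_T-q_s=a^\top P_T\Gamma_s^\top b\le\sqrt{q_T}\,a^\top w_{s,T}\le\sqrt{q_TA}\,\|w_{s,T}\|_T\le\frac14\Big(q_T+\frac\varepsilon2\Big).$$

Thus $q_t+\varepsilon/2$ grows by a factor of at most $4/3$ over any $n$ iterations. Since $q_1=0$ and $q_{N+1}=1$, we obtain $(4/3)^{\lceil N/n\rceil}\ge2/\varepsilon$. This implies $N\ge3n\log(1/\varepsilon)$. The theorem follows from $n\ge\frac12(Q/7200)^{1/(2\nu)}$. ∎

## 5 A matching extrapolation scheme

We now reverse the argument. We build a flow that loses a factor close to two at each of $L$ scales, and we derive the coefficients from it. The assumptions of Theorem 2 are in force, and auxiliary notation is local to this section.

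### 5.1 Hierarchical weights

Let $\lambda=1-\eta$ and $\sigma=4/\lambda^2\in(4,9]$. For $r=0,\dots,B-1$, define
$$n_r=\sigma+B-1-r,\qquad\omega_r=\frac{\sigma(\sigma+B)}{B\,n_r(n_r+1)},\qquad t_r=\frac2{n_r-1},\qquad\theta_r=\frac{t_r}{1+t_r}=\frac2{n_r+1}.$$
The $\omega_r$ sum to one by telescoping, and $\omega_{r+1}=(1+t_r)\omega_r$. Put
$$S=\frac1{\omega_0}=\frac{B(B+\sigma-1)}{\sigma}\ge\Big(\frac{\lambda B}2\Big)^2.$$
We will use the following estimates:
$$\frac1S\le t_r\le1,\qquad\theta_r^2\le\omega_r\le\frac14,\qquad\sum_{r'<r}\frac{t_{r'}^2\omega_{r'}}{\omega_r^2}\le\frac B2,\qquad p_r\triangleq\omega_r+\theta_r\sum_{r'>r}\omega_{r'}\le\lambda\sqrt{\omega_r}. \tag{10}$$

The first two follow from $4<\sigma\le9$ and $B\ge20$. For the third, use $t_{r'}\le2/n_r$ and $\sum_{r'<r}t_{r'}\omega_{r'}\le\omega_r$. These bound the sum by $2/(n_r\omega_r)\le2B/\sigma$.

For the last estimate, telescoping gives $p_r=\omega_r(2n_r-\sigma)/\sigma$. The ratio $p_r^2/\omega_r$ increases with $n_r$, so it is at most
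$$\frac{(2B+\sigma-2)^2}{\sigma B(B+\sigma-1)}\le\frac4\sigma,$$
where we used $(\sigma-2)^2\le4B$.

Let $N=B^L$. For $k\le N$, let $k_1,\dots,k_L$ be the base-$B$ digits of $k-1$, least significant first. Define
$$c_k=\prod_{\ell=1}^L(S\omega_{k_\ell}),\qquad\text{so that}\qquad\sum_{k\le N}c_k=S^L.$$
For $i<j\le N$, let $\ell$ be the highest position at which their digits differ, and set
$$J(i,j)=t_{i_\ell}S^{1-\ell}c_i.$$
Set also $J(i,N+1)=S^{-L}c_i$ and $J(i,N+2)=0$. By the first estimate in (10), $J(i,j)$ is nonincreasing in $j$.

Fix $k\le N$ and write $\Phi_\ell=\prod_{\ell'>\ell}(S\omega_{k_{\ell'}})$. The indices $i<k$ whose highest differing position is $\ell$ contribute
$$\Phi_\ell\sum_{r<k_\ell}St_r\omega_r=\Phi_{\ell-1}-\Phi_\ell$$
to $\sum_{i<k}J(i,k)$. Therefore
$$c_k=1+\sum_{i<k}J(i,k)\quad(k\le N),\qquad\sum_{i\le N}J(i,N+1)=1. \tag{11}$$

### 5.2 Two estimates for a descending chain

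Put $c_{N+1}=1$. Consider the Markov chain on $\{1,\dots,N+1\}$ that jumps from $j$ to $i<j$ with probability $J(i,j)/c_j$, and dies with the remaining probability. Let $\varphi_k(j)$ be the probability of visiting $k$ when starting from $j$. Define masses $m_j=c_j$ for $j\le N$, and $m_{N+1}=S^L$.

**Lemma 8 (Hitting estimates).** *Let $k\le N$. Given a function $u$ on $\{1,\dots,k-1\}$, let $v(j)$ be the expected value of $u$ at the first position below $k$, starting from $j$ and counting death as $0$. Then*
$$\sum_{j>k}m_j\varphi_k(j)^2\le\frac{c_k}\eta,\qquad\sum_{j\ge k}m_jv(j)^2\le\frac{25B}{2\eta^2}\sum_{i<k}m_iu_i^2.$$

*Proof.* A *block* of level $\ell$ is the set of indices in $\{1,\dots,N\}$ with prescribed digits above position $\ell$. Two blocks of the same level are *siblings* if they lie in one block of the next level. Let $\{k\}=I_0\subset\dots\subset I_L$ be the blocks containing $k$. Their masses satisfy $m(I_{\ell-1})=\omega_{k_\ell}m(I_\ell)$. All averages below are weighted by $m$.

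We use two facts about the chain, writing $r=k_\ell$.

**(i)** For $i$ to the left of a block, $J(i,j)$ is constant as $j$ ranges over the block. The law of the first exit from the block, including death, is therefore independent of the starting point. By (11), the exit from $I_{\ell-1}$ lands in its sibling with digit $r'<r$ with probability $t_{r'}\omega_{r'}/\omega_r$. Otherwise it follows the exit law of $I_\ell$.

**(ii)** For $i\le\max I_{\ell-1}$, $J(i,j)$ is constant as $j$ ranges over all right siblings of $I_{\ell-1}$. Started in one of these, the chain therefore enters $I_{\ell-1}$ with probability $\theta_r$. Otherwise it skips that block and follows its exit law.

In both cases, the landing point within a block has law proportional to $m$.

*First estimate.* Let $V_\ell$ be $\sqrt{m(I_\ell)}$ times the average of $\varphi_k$ on $I_\ell$. Then $V_0=\sqrt{c_k}$. By (ii) and (10),
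$$V_\ell=(p_r/\sqrt{\omega_r})\,V_{\ell-1}\le\lambda V_{\ell-1}.$$
The right siblings of $I_{\ell-1}$ contribute at most $\theta_r^2V_{\ell-1}^2/\omega_r\le V_{\ell-1}^2$ to the sum. The index $N+1$ contributes $V_L^2$. The total is at most $c_k/(1-\lambda^2)\le c_k/\eta$.

*Second estimate.* We may assume $u\ge0$, and we set $v=u$ below $k$. Introduce the following quantities.

- $U_\ell^2$ is the sum of $m_iu_i^2$ over the left siblings of $I_{\ell-1}$.
- $V_\ell$ is now $\sqrt{m(I_\ell)}$ times the average of $v$ on $I_\ell$.
- $W_\ell$ is $\sqrt{m(I_\ell)}$ times the mean of $u$ under the exit law of $I_{\ell-1}$, with $W_{L+1}=0$.

Facts (i) and (ii), the Cauchy–Schwarz inequality and (10) give
$$W_\ell\le\sqrt{B/2}\,U_\ell+\tfrac12W_{\ell+1},\qquad V_0\le\tfrac12W_1,\qquad V_\ell\le U_\ell+\lambda V_{\ell-1}+W_\ell.$$
Let $X=\sqrt{2B}\,\|U\|_2$. Then $\|W\|_2\le X$, and
$$\eta\|V\|_2\le V_0+\|U\|_2+\|W\|_2\le2X.$$
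The $m$-weighted norm of $v$ is $V_0$ at $k$ and $V_L$ at $N+1$. On the right siblings of $I_{\ell-1}$, it is at most $V_{\ell-1}+W_\ell$. Its norm on $\{j\ge k\}$ is thus at most $V_0+\|V\|_2+\|W\|_2\le5X/(2\eta)$. ∎

### 5.3 Construction of the coefficients

The next lemma is a finite-dimensional form of the Arveson–Parrott theorem [13, 14]. We include its short proof.

**Lemma 9 (Triangular completion).** *Let $\mathcal Q$ be a positive semidefinite quadratic form on $\mathbb R^{N+1}$, and let $l_1,\dots,l_N$ be linear forms. Suppose that, for each $k$,*
$$\sum_{i\le k}l_i^2\le\mathcal Q\quad\text{on }H_k=\{z:z_1=\dots=z_{k-1}=0\}.$$
*Then there are linear forms $l_k'$, depending only on $z_1,\dots,z_{k-1}$, such that $\sum_k(l_k+l_k')^2\le\mathcal Q$ everywhere.*

*Proof.* Suppose $\mathcal Q_k=\mathcal Q-\sum_{i<k}(l_i+l_i')^2$ is positive semidefinite. The forms $l'_i$ with $i<k$ vanish on $H_k$, so $l_k^2\le\mathcal Q_k$ there. By the Hahn–Banach theorem, the restriction of $l_k$ to $H_k$ has an extension $l_k+l_k'$ whose square is at most $\mathcal Q_k$ everywhere. We conclude by induction. ∎

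*Proof of Theorem 2.* Translate so that $x_0=0$, and write $z_0=0$ and $z_{N+1}=x^*$. Define the nonnegative flow
$$\Lambda_{k,k-1}=c_k,\qquad\Lambda_{kj}=J(k,j)-J(k,j+1)\quad(k<j\le N+1).$$
Let $\pi_k=\varpi c_k$ with $\varpi=13B/\eta^2$, and let $y_k=\sum_j\Lambda_{kj}(z_k-z_j)$.

*Step 1: reduction to a quadratic inequality.* We have $\sum_j\Lambda_{kj}\le2c_k\le\pi_k$, so the point $z_k-y_k/\pi_k$ is a convex combination of the $z_j$. Comparing $z_k$ with this point in (1) gives
$$2\sum_j\Lambda_{kj}\big(f(z_k)-f(z_j)\big)\le\frac{\|y_k\|^2}{\pi_k}+2\langle y_k,g_k\rangle+\delta\pi_k\|g_k\|^2. \tag{12}$$
By (11), the left sides sum to $2\big(2f(z_N)-f(x_0)-f^*\big)$.

We will find a scheme such that, for all real numbers $z_1,\dots,z_{N+1}$,
$$\sum_{k\le N}\Big(\frac{y_k^2}{\pi_k}+2y_kg_k+\delta\pi_kg_k^2\Big)\le A(z_{N+1}-z_N)^2,\qquad A=\frac2{\eta S^L}\le\frac\mu2. \tag{13}$$
Applying (13) to each coordinate, and using strong convexity, then gives
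$$2f(z_N)-f(x_0)-f^*\le\frac\mu4\|z_N-x^*\|^2\le\frac12\big(f(z_N)-f^*\big).$$
This is the claimed contraction.

*Step 2: proof of (13).* Put $y_{N+1}=z_{N+1}-z_N$. We apply Lemma 9 with
$$l_k=\frac{y_k-\delta\pi_kz_k}{\sqrt{\delta\pi_k}},\qquad\mathcal Q=\Big(\frac1\delta-1\Big)\sum_{j\le N}\frac{y_j^2}{\pi_j}+Ay_{N+1}^2.$$
Its conclusion is exactly (13) for the scheme $x_k=l_k'(z)/\sqrt{\delta\pi_k}$. Its hypothesis requires, on $H_k$, that
$$\sum_{i\le k}\frac{y_i^2}{\pi_i}-2y_kz_k+\delta\pi_kz_k^2\le\Big(\frac1\delta-1\Big)\sum_{k<j\le N}\frac{y_j^2}{\pi_j}+Ay_{N+1}^2. \tag{14}$$

Let $s_j=c_j(z_j-z_{j-1})$. Then $y_i=s_i-\sum_{j>i}s_jJ(i,j)/c_j$, which inverts to $s_i=\sum_{j\ge i}\varphi_i(j)y_j$.

On $H_k$, we have $z_k=s_k/c_k$ and $s_i=0$ for $i<k$. For $i<k$, it follows that $-y_i=\sum_{j\ge k}y_jK(j,i)$. Here $K(j,i)$ is the probability that the chain started at $j$ first falls below $k$ at $i$.

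Put $Y^2=\sum_{k<j\le N+1}y_j^2/m_j$. By duality, Lemma 8 gives
$$(s_k-y_k)^2\le\frac{c_kY^2}{\eta},\qquad\sum_{i<k}\frac{y_i^2}{m_i}\le\frac{25B}{2\eta^2}\Big(\frac{y_k^2}{c_k}+Y^2\Big).$$
We have $\varpi\ge1+25B/(2\eta^2)$ and $\delta\varpi\le\eta/2$. The left side of (14) is therefore at most
$$Y^2+\frac{y_k^2-2y_ks_k+s_k^2}{c_k}\le\Big(1+\frac1\eta\Big)Y^2\le\frac{4Y^2}{3\eta}.$$
The right side is at least $2(1-\delta)Y^2/\eta$. This proves (14), and hence (13).

*Step 3: restarts.* One call at $x_0$ returns a point with $f(z)-f^*\le\frac12\|x_0-x^*\|^2$. From there, we repeatedly restart the scheme at its last answer. The result is again an extrapolation scheme, so $\bar N(Q,\delta)\le B^L/\log(3/2)\le\frac52B^L$. ∎

### 5.4 Proofs of the corollaries

*Proof of Corollary 3.* For (a), take $B=500$ in Theorem 1. Then $D=300$ and $1/(2\nu)=0.5447\ldots$

For the lower bounds in (b) and (c), we use
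$$\frac1{2\nu}\ge\frac12+\frac{\log(B/D)}{2\log B}.$$

In (b), choose $B=\lceil10\log^2(1/\delta)/(9\delta)\rceil$. Then $B/D\to2$ and $\log B\sim\log(1/\delta)$, which gives the lower bound.

For the upper bound in (b), set $\eta=1/\min\{\mathcal L,\log(1/\delta)\}$ and $B_0=\lfloor\eta^3/(26\delta)\rfloor$. Let $L$ be the least integer for which the second condition of Theorem 2 holds with $B_0$. Then $L\sim\mathcal L$. Let $B\le B_0$ be the least integer for which that condition holds with this $L$. Then $B\to\infty$, and minimality gives
$$B^L\le2\sqrt{Q/\eta}\,\Big(\frac{2B}{(1-\eta)(B-1)}\Big)^L=2^{(1+o(1))\mathcal L}\sqrt Q.$$

In (c), choose $B=\lceil250/(9\delta)\rceil\le28/\delta$. Then $D\le\frac35B$, so
$$\bar N(Q,\delta)\ge(Q/7200)^{\frac12+\frac1{4\log(28/\delta)}}. \tag{15}$$
A cost $O(\sqrt Q)$ thus forces $\log Q=O(\log(1/\delta))$. Conversely, suppose $\delta\le Q^{-c}$. For large $Q$, Theorem 2 applies with $\eta=1/3$, $L=\lceil1/c\rceil$ and $B=\lceil3(12Q)^{1/(2L)}\rceil$. It gives $\bar N=O(\sqrt Q)$. ∎

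*Proof of Corollary 4.* Run the method on the Moreau envelope of $f$, with $g_j=\kappa(x_j-z_j)$. By induction on $k$, this defines an extrapolation scheme. By (2), the gradient errors are allowed and $f(z_k)\le F(x_k)$. The scheme therefore reaches accuracy $\varepsilon$, and Theorem 1 applies. ∎

## 6 Conclusions and perspectives

For outer loops with predetermined coefficients, a small constant tolerance improves QuickeNing's $O(Q)$ bound to any power of $Q$ above $1/2$. No constant tolerance achieves the power $1/2$ itself. Catalyst's polynomially small tolerance is necessary, up to the value of its exponent.

Inequality (15) also gives $\bar N(Q,\delta)\log(1/\delta)=\Omega(\sqrt Q\log Q)$, uniformly in $\delta\le1/18$. If each sub-problem is charged a cost proportional to $\log(1/\delta)$, then no choice of $\delta$ and of predetermined coefficients removes Catalyst's logarithmic overhead.

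Two questions remain open. We have determined the optimal exponent only asymptotically in $\delta$, and we do not claim that $0.544$ is sharp at $\delta=1/18$. We also do not know whether data-dependent outer loops, such as QuickeNing's, can avoid the factor $2^{\mathcal L}$. The scheme of Section 5 stores all past answers and is meant to establish tightness, not for practical use.

## References

[1] H. Lin, J. Mairal and Z. Harchaoui. A generic quasi-Newton algorithm for faster gradient-based optimization. LCCC Workshop, Lund, 2017. Full version: An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration, arXiv:1610.00960.

[2] H. Lin, J. Mairal and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *JMLR*, 18, 2018.

[3] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2(4), 1992.

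[4] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2), 2013.

[5] M. Barré, A. Taylor and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041.

[6] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. *ICML*, 2022.

[7] O. Gannot. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 194, 2022.

[8] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.

[9] A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.

[10] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145, 2014.

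[11] A. B. Taylor, J. M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27(3), 2017.

[12] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1), 2016.

[13] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 20, 1975.

[14] S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *J. Funct. Anal.*, 30, 1978.

[15] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 188, 2021.
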